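# Scalar Lagrange Problems with Polynomial Integrands: Singular Sets, an Exact First Order Lavrentiev Criterion and Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrange problems of order $m$ for one scalar function, with endpoint constraints and a polynomial integrand that is convex and superlinear in the highest derivative. For every $m$, minimizers satisfy the Euler–Poisson equation outside an explicit algebraic set of codimension at least two in the space of jets. For $m=1$ they therefore have finitely many singular points, and three further results hold. First, the Lavrentiev phenomenon occurs for some interval and boundary values if and only if one of finitely many algebraic arcs has finite cost and order at most an explicit exponent. Second, piecewise polynomials supplemented by finitely many fixed singular functions are dense in energy. Third, Euler's finite difference method converges to the true minimum, even in the presence of the Lavrentiev phenomenon, provided the grids contain a finite set of nodes determined by the integrand. For every $m\ge2$, examples show that the finiteness, density and convergence statements fail.

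*2020 Mathematics Subject Classification.* 49N60; 49M25; 49J45.

*Keywords.* Higher order, Euler–Poisson, Lavrentiev phenomenon, universal singular set, discrete approximation.

## 1. Introduction

Optimality conditions for problems with higher order derivatives are often found by Euler's method: derivatives are replaced by differences and the step is sent to zero. Mahmudov [17] uses this method for the Lagrange problem with higher order differential inclusions and endpoint constraints. He takes the limit formally, proves that the resulting conditions are sufficient, and leaves their necessity aside. When the inclusion imposes no restriction, the conditions reduce to the Euler–Poisson equation.

Two questions underlie this procedure. Do the discrete problems converge? Where do their limits satisfy the equation? Both are delicate even without an inclusion and with polynomial data, because the limits need not be smooth.

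Manià [18] found a polynomial integrand with the *Lavrentiev phenomenon*: the infimum over Lipschitz functions exceeds the minimum over absolutely continuous ones. Ball and Mizel [3] gave such examples with strict convexity and superlinear growth. The paper [14] analyses scale invariant integrands, and [7] interprets the gap by relaxation. See [6], [8] for surveys and for sufficient conditions that exclude it.

For smooth first order integrands, Davie [13] showed that every closed null set is the singular set of some minimizer. The *universal singular set*, made up of the singular points of all minimizers of one integrand, was introduced in [4] and studied in [12]. For scalar first order polynomial integrands, Clarke and Vinter [10] proved that a minimizer has at most countably many singular times, with finitely many accumulation points. This is the earlier result closest to ours. Partial regularity in higher order is proved in [11], and an autonomous second order Lavrentiev example is given in [20].

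A Lavrentiev gap makes conforming finite elements with exact integration converge to the wrong value. Known remedies decouple the derivative [2], truncate the integrand [16], or use nonconforming elements for convex problems [19]. It is an elementary observation that Euler's sum vanishes on Manià's minimizer, but we know of no general convergence theorem behind it.

We answer the two questions for one scalar unknown, with no inclusion constraint, and for polynomial integrands that are convex and superlinear in the highest derivative $x^{(m)}$.

Section 2 states the continuous and discrete problems and defines an algebraic set $\Sigma$ of codimension at least two.

Section 3 shows, for every $m$, that $\Sigma$ contains the universal singular set. For $m=1$ this improves the countability in [10] to finiteness, with a bound depending only on the degree.

Section 4 concerns $m=1$. We prove the density theorem and give a necessary and sufficient condition for the Lavrentiev phenomenon to occur for some boundary data. For rational coefficients this condition is decidable.

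Section 5 proves, again for $m=1$, that Euler's method converges on grids containing finitely many prescribed nodes. These nodes cannot in general be omitted.

Section 6 shows that higher order problems behave differently. For every $m\ge2$, it can happen that no finite set of nodes ensures convergence. It can also happen that every nearly optimal function has infinitely many singular times.

## 2. Notations and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. For a scalar function $x\in W^{m,1}(0,1)$ put $z(t)=(t,x(t),\dots,x^{(m-1)}(t))$. We consider the problem

$$
(P_m)\qquad
\begin{aligned}
&\text{minimize } J[x]=\int_0^1L\big(z(t),x^{(m)}(t)\big)\,dt,\\
&x^{(k)}(0)\in M_k,\quad x^{(k)}(1)\in Q_k,\quad k=0,\dots,m-1.
\end{aligned}
$$

The sets $M_k\subset\mathbb R$ are compact, the sets $Q_k\subset\mathbb R$ are closed, and all are nonempty. The following hypothesis is in force throughout.

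**(H)** $L(z,v)=\sum_{j=0}^Da_j(z)v^j$ is a real polynomial in $z=(t,x_0,\dots,x_{m-1})$ and $v$. For $z\in[0,1]\times\mathbb R^m$ it is convex in $v$, and $L(z,v)\ge\Theta(|v|)$, where $\Theta\ge0$ and $\Theta(r)/r\to\infty$ as $r\to\infty$.

By Tonelli's direct method [6], $(P_m)$ has a solution. We also use the following case of Ioffe's theorem [15]: $\int L(z,v)\,dt$ is sequentially lower semicontinuous under uniform convergence of $z$ and weak $L^1$ convergence of $v$.

A *minimizer* on $[a,b]\subset[0,1]$ is a function of least cost among those with the same $z(a)$ and $z(b)$. A time is *singular* for $x$ if $x^{(m)}$ is not essentially bounded in any relative neighbourhood of it.

Introduce the vector fields

$$A=\partial_t+x_1\partial_{x_0}+\dots+x_{m-1}\partial_{x_{m-2}},\qquad B=\partial_{x_{m-1}},$$

so that $z'=A(z)+x^{(m)}B$. For a grid $\pi=\{0=t_0<\dots<t_N=1\}$ with steps $\delta_k=t_{k+1}-t_k$, the discrete problem is

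$$\text{minimize } J_\pi=\sum_{k=0}^{N-1}\delta_kL(z_k,v_k),\qquad z_{k+1}=z_k+\delta_k\big(A(z_k)+v_kB\big).\tag{1}$$

Here $z_k$ has first component $t_k$, and $z_0,z_N$ satisfy the endpoint constraints. On a uniform grid the other components of $z_k$ are the forward differences $x,\Delta x,\dots,\Delta^{m-1}x$, and $v_k=\Delta^mx$. Up to indexing, this is the scheme of [17] without the inclusion. By (H), its minimum is attained.

Put $\Phi(z,v)=\sum_{j\ge1}|a_j(z)||v|^j$. The next lemma says that convexity prevents cancellation between the terms of $L$.

**Lemma 2.1.** *For $z$ in a compact subset of $[0,1]\times\mathbb R^m$ and all $v$,*

$$c(1+\Phi)\le1+L\le C(1+\Phi),\qquad v^2\le C(1+L).\tag{2}$$

*If moreover $0\le e\le1$, $|a_j(\tilde z)-a_j(z)|\le e|a_j(z)|$ for all $j$, and $|\tilde v-v|\le e(1+|v|)$, then*

$$|L(\tilde z,\tilde v)-L(z,v)|\le Ce\,(1+L(z,v)).\tag{3}$$

*Proof.* For $0\le\lambda\le1$, convexity gives $0\le L(z,\lambda v)\le L(z,0)+L(z,v)$. This polynomial in $\lambda$ has coefficients $a_j(z)v^j$. All norms on polynomials of degree at most $D$ are equivalent, so $\Phi\le C(1+L)$. The opposite bound is clear.

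By superlinearity, $\sum_{j\ge2}|a_j|$ has no zero on the compact set. This gives the bound on $v^2$. Finally, the left side of (3) is at most $Ce\sum_j|a_j(z)|(1+|v|)^j$, and (2) applies. □

We shall often use the following case of Hölder's inequality. If $0\le p<q-1$ and $I\subset[-\sigma,\sigma]$, then

$$\int_I|v|\,ds\le C\sigma^{1-(p+1)/q}\Big(\int_I|s|^p|v|^q\,ds\Big)^{1/q}.\tag{4}$$

**Definition 2.2.** Let $g_1,\dots,g_l$ be the distinct irreducible real factors of the nonzero coefficients $a_j$. For a polynomial $g$, put $g^\sharp=Bg$ if $Bg\not\equiv0$, and $g^\sharp=Ag$ otherwise. Define

$$\Sigma=\bigcup_i\{g_i=g_i^\sharp=0\}\ \cup\ \bigcup_{i<k}\{g_i=g_k=0\}\subset\mathbb R^{m+1}.$$

**Lemma 2.3.** *The set $\Sigma$ has dimension at most $m-1$. If $m=1$, it has at most $d^2$ points, where $d=\sum_i\deg g_i$.*

*Proof.* We claim that an irreducible $g$ does not divide $g^\sharp$. This follows by comparing degrees if $Bg\not\equiv0$ or if $g$ depends only on $t$. Otherwise let $x_k$, $k\le m-2$, be the last variable on which $g$ depends. If $g$ divided $Ag$, it would divide $\partial_{x_{k+1}}Ag=\partial_{x_k}g$, which is impossible.

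Thus every set in the union is the common zero set of two coprime polynomials, and has codimension at least two. For $m=1$ the count follows from Bézout's theorem. □

## 3. Necessity of the Euler–Poisson equation for $(P_m)$

The proof below uses variations that preserve the factor responsible for the degeneracy of the coefficients. Its second case adapts the time reparametrization used for autonomous problems in [9], [1].

**Theorem 3.1.** *Assume (H), and let $x$ be a minimizer. If $z(t_0)\notin\Sigma$, then $t_0$ is not singular, and near $t_0$*

$$\sum_{k=0}^m(-1)^k\frac{d^k}{dt^k}\frac{\partial L}{\partial x^{(k)}}=0$$

*in the sense of distributions.*

*Proof.* Put $v=x^{(m)}$. We show that $v$ is essentially bounded on a right neighbourhood of $t_0$. The left side is symmetric. Once $v$ is bounded, smooth compactly supported variations give the equation.

At most one $g_i$ vanishes at $z(t_0)$. Call it $g$; if there is none, put $g=t-t_0$. Choose a closed ball $\mathcal O$ about $z(t_0)$ on which $g^\sharp\ne0$ and every nonzero $a_j$ is a power of $g$ times a polynomial without zeros. Then

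$$|a_j(\tilde z)-a_j(z)|\le C|\tilde z-z|\,|a_j(z)|\quad\text{if } z,\tilde z\in\mathcal O,\ g(\tilde z)=g(z).\tag{5}$$

Let $\rho(t)=g(z(t))$, so that $\rho'=Ag+vBg$. If $\rho$ vanishes on a right neighbourhood of $t_0$, then necessarily $g^\sharp=Bg$, and $v=-Ag/Bg$ is bounded there. Otherwise choose $t_0<t_1<t_2$ such that $z([t_0,t_2])$ lies in the interior of $\mathcal O$ and $\rho\ne0$ on $[t_1,t_2]$.

Errors can be corrected on $[t_1,t_2]$ at linear cost. Precisely, let $\tilde z$ be a point at small distance $e$ from $z(t_1)$, with time component $\tilde t$. Compose $x$ with the increasing affine map of $[\tilde t,t_2]$ onto $[t_1,t_2]$. Add a Hermite polynomial, with coefficients $O(e)$, so that the resulting function joins $\tilde z$ to $z(t_2)$. No nonzero $a_j$ vanishes on $z([t_1,t_2])$, so by (3) the cost changes by $O(e)$.

Suppose that $v$ is not essentially bounded on $[t_0,t_1]$. For $R\ge1$ choose a set $Z\subset[t_0,t_1]\cap\{|v|>R\}$ of sufficiently small positive measure. On $[t_0,t_1]$ solve

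$$\zeta'=\theta A(\zeta)+wB,\qquad\zeta(t_0)=z(t_0),$$

with the following choices.

*Case 1: $Bg\equiv0$.* Put
$$\theta=\frac{Ag(z)}{Ag(\zeta)},\qquad w=(1-\mathbf 1_Z)v,\qquad e=\int_Z|v|\,dt.$$

*Case 2: $Bg\ne0$ on $\mathcal O$.* Put
$$\theta=1+\mathbf 1_Z,\qquad w=\frac{\rho'-\theta Ag(\zeta)}{Bg(\zeta)},\qquad e=|Z|.$$

For empty $Z$ the solution is $z$. The right side is Lipschitz in $\zeta\in\mathcal O$ with the integrable constant $C(1+|v|)$, and the perturbation due to $Z$ has integral $O(e)$. Gronwall's inequality gives $|\zeta-z|\le Ce$. Here and below the constants do not depend on $R$ or $Z$.

In both cases $g(\zeta(t))=\rho(t)$, so (5) applies. The first component of $\zeta$ has derivative $\theta\in[1/2,2]$. Taking it as the new time, we obtain a $W^{m,1}$ function with $m$th derivative $w/\theta$ and cost $\int\theta L(\zeta,w/\theta)\,dt$. Join $\zeta(t_1)$ to $z(t_2)$ as above.

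Outside $Z$ we have $\theta=1+O(e)$ and $w/\theta=v+O(e)(1+|v|)$. By (3), the cost there changes by $O(e)$.

In Case 1 the new integrand is bounded on $Z$. Optimality therefore gives

$$\int_ZL(z,v)\,dt\le C\int_Z|v|\,dt.$$

For large $R$ this contradicts superlinearity.

In Case 2 put $v_0=-Ag(z)/Bg(z)$, which is bounded, and $\bar v=(v+v_0)/2$. On $Z$ we have $w/\theta=\bar v+O(e)(1+|\bar v|)$. Optimality and (3) give

$$\int_Z\big(L(z,v)-2L(z,\bar v)\big)\,dt\le C|Z|.$$

Apply the tangent inequality at $\bar v$ to the points $v$ and $v_0\pm1$, and add. This yields

$$L(z,v)-2L(z,\bar v)\ge|L_v(z,\bar v)|-\max_\pm L(z,v_0\pm1).$$

By (H), the right side tends to infinity uniformly on $Z$ as $R\to\infty$. This is again a contradiction. □

**Corollary 3.2.** *If $m=1$ and (H) holds, the universal singular set has at most $d^2$ points. In particular, every minimizer has at most $d^2$ singular times.*

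**Remark 3.3.** The dimension $m-1$ is sharp. Take a first order polynomial integrand with a singular minimizer [3] and apply it to $x^{(m-1)}$. Adding polynomials of degree at most $m-2$ to $x$ produces minimizers whose singular points fill an affine space of dimension $m-1$.

## 4. Exact conditions for the Lavrentiev phenomenon in $(P_1)$

In Sections 4 and 5 we take $m=1$. Let $T$ be the finite set of time coordinates of the points of $\Sigma\cap([0,1]\times\mathbb R)$.

Fix such a point $(\tau,\xi)$ and a side of $\tau$ within $[0,1]$. Use the coordinates $t=\tau\pm s$, $x=\xi+y$, with $s\ge0$, and keep the names $L,a_j,\Phi$. Write

$$L=\sum c_{ikj}\,s^iy^kv^j,\qquad \alpha_*=\max\Big\{\frac{j-1-i}{j+k}:\ c_{ikj}\ne0,\ j\ge1\Big\}.$$

We call $\alpha_*$ the *critical exponent* at $(\tau,\xi)$. By (H), $1/2\le\alpha_*<1$.

By Puiseux's theorem, every nonzero coefficient factors for small $s>0$ as

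$$a_j(s,y)=b_j(s)\prod_{r\in\mathcal R_j}(y-r(s)).$$

Here $b_j$ is a polynomial, and the roots, listed with multiplicity, are convergent complex Puiseux series.

A *branch* is either the zero germ or the real part $\gamma$ of one of these roots, provided $\gamma(s)\to0$ as $s\downarrow0$. A nonzero branch satisfies $\gamma\sim\kappa s^\alpha$ and $\gamma'\sim\kappa\alpha s^{\alpha-1}$, with $\kappa\ne0$ and $\alpha>0$. We call $\alpha$ its *order*. A branch has *finite cost* if $L(s,\gamma,\gamma')$ is integrable near zero. Over all points and sides there are finitely many branches.

**Lemma 4.1.** *Let $y$ be absolutely continuous on $[0,\sigma]$, with $y(0)=0$ and finite cost. There are a branch $\gamma$ of finite cost, an integer $\nu\ge1$ and numbers $s_n\downarrow0$ such that the cost on $[0,s_n]$ of*

$$y_n(s)=\gamma(s)+\big(y(s_n)-\gamma(s_n)\big)(s/s_n)^\nu$$

*tends to zero.*

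*Proof.* Put

$$\Psi(s,y)=s\,\Phi(s,y,y/s)=\sum_{j\ge1}s^{1-j}|a_j(s,y)||y|^j.$$

We first show that $\Psi(s_n,y(s_n))\to0$ for some $s_n\downarrow0$. If not, then $\Psi(s,y(s))\ge c$ near zero, and $y\ne0$ there. Let $\ell=y'/y$. Wherever $s\ell\ge1/3$,

$$\Phi(s,y,y')=\sum_{j\ge1}|a_j||y/s|^j(s\ell)^j\ge3^{1-D}\ell\,\Psi(s,y)\ge c\ell.$$

Hence $(\log|y|)'\le1/(3s)+C\Phi(s,y,y')$ almost everywhere near zero. The last term is integrable by (2), so $|y(s)|\ge cs^{1/3}$. But (2) also gives $y'\in L^2$, whence $|y(s)|\le Cs^{1/2}$. This contradiction proves the claim.

Among zero and the real parts of all the roots, choose $\gamma$ whose value at $s_n$ is nearest to $y(s_n)$. After passing to a subsequence, $\gamma$ does not depend on $n$. Put $d_n=|y(s_n)-\gamma(s_n)|$. For $r=0$ and for every root $r$ we have $d_n\le|y(s_n)-r(s_n)|$, and therefore

$$|\gamma(s_n)-r(s_n)|+d_n\le3|y(s_n)-r(s_n)|.\tag{6}$$

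The case $r=0$ shows that $\gamma(s_n)\to0$, so $\gamma$ is a branch.

For $h\ge0$ define, summing over the nonzero coefficients,

$$\widehat\Psi(s,h)=\sum_{j\ge1}s^{1-j}|b_j(s)|\,(|\gamma(s)|+h)^j\prod_{r\in\mathcal R_j}\big(|\gamma(s)-r(s)|+h\big).$$

By (6), $\widehat\Psi(s_n,d_n)\le C\Psi(s_n,y(s_n))\to0$. Each of $|b_j|$, $|\gamma|$, $|\gamma-r|$ is identically zero or comparable to a power of $s$. On expanding, we see that for small $s$ and all $h\ge0$ the function $\widehat\Psi$ is comparable to a finite sum $\sum s^ph^q$, with integers $q\ge0$. Consequently

$$\sum s_n^pd_n^q\to0.$$

In particular, $p>0$ in every term with $q=0$. We may thus choose $\nu$ so that $p+\nu q>0$ in every term.

Put $h_n(s)=d_n(s/s_n)^\nu$. Then $|y_n-r|\le|\gamma-r|+h_n$ and $|y_n'|\le C(|\gamma|+h_n)/s$. Hence

$$\int_0^{s_n}\Phi(s,y_n,y_n')\,ds\le C\int_0^{s_n}\widehat\Psi(s,h_n(s))\frac{ds}s\le C\sum\frac{s_n^pd_n^q}{p+\nu q}\to0.$$

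The same calculation with $h=0$ shows that $\Phi(s,\gamma,\gamma')$ is integrable. Now apply (2). □

To each branch $\gamma$ of finite cost we attach a *shape function* on $[0,1]$, equal to $0$ for $s\le0$ and to $\gamma(\min\{s,\sigma\})$ for $s\ge0$. Here $\sigma>0$ is fixed, small, and less than half the distance between distinct points of $T$. Let $\mathcal G$ be the finite set of sums of distinct shape functions, including the empty sum.

**Theorem 4.2.** *Let $m=1$ and assume (H). Let $x$ have finite cost on $[a,b]\subset[0,1]$. There are functions $x_n$, each the sum of an element of $\mathcal G$ and a continuous piecewise polynomial, which have the same end values as $x$, converge uniformly to $x$, and whose costs converge to the cost of $x$.*

*Proof.* Take a fine partition of $[a,b]$ and replace $x$ on each piece by a minimizer with the same end values. The cost does not increase. By superlinearity the resulting functions are equicontinuous, so they converge uniformly to $x$ as the mesh tends to zero.

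By Theorem 3.1, such a function is locally Lipschitz except at the finitely many times when its graph meets $\Sigma$. Apply Lemma 4.1 on each side of these times that lies in $[a,b]$. The changes in the function and in its cost can be made arbitrarily small. The result has the form $G+u$, where $G\in\mathcal G$ and $u$ is Lipschitz and piecewise polynomial near these times.

Away from these times $G$ is Lipschitz. There we replace $u$ by its piecewise linear interpolants, whose derivatives converge boundedly almost everywhere. The costs converge by dominated convergence.

A diagonal choice gives $x_n\to x$ with upper limit of the costs at most the cost of $x$. Lower semicontinuity gives equality. □

We say that $L$ *exhibits the Lavrentiev phenomenon* if, for some $[a,b]\subset[0,1]$ and some prescribed values at $a$ and $b$, the infimum over Lipschitz functions exceeds the minimum over $W^{1,1}$.

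**Theorem 4.3.** *Let $m=1$ and assume (H). Then $L$ exhibits the Lavrentiev phenomenon if and only if some nonzero branch of finite cost has order $\alpha\le\alpha_*$, where $\alpha_*$ is the critical exponent at its base point.*

*Proof.* Suppose there is no such branch. Consider a function constructed in the proof of Theorem 4.2. On either side of each of its singular times it satisfies $|y(s)|\le Cs^\beta$ for some $\beta>\alpha_*$. Replace it on $[0,\sigma]$ by its chord. The chord costs at most

$$C\sigma+C\sum_{c_{ikj}\ne0,\ j\ge1}\sigma^{\,i+1-j+\beta(j+k)},$$

which tends to zero with $\sigma$. The resulting functions are Lipschitz, so the two infima always agree.

For the converse we use Manià's crossing argument [18]. Let $\gamma\sim\kappa s^\alpha$ have finite cost, with $\alpha\le\alpha_*$ and, say, $\kappa>0$. Choose $j$ for which the maximum defining $\alpha_*$ is attained, and put

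$$p=\min\{i+k\alpha:\ c_{ikj}\ne0\}.$$

Then $0\le p\le j(1-\alpha)-1$. As $s\downarrow0$, the function $s^{-p}a_j(s,\theta s^\alpha)$ converges locally uniformly to a nonzero polynomial in $\theta$. Hence there are $0<\theta_1<\theta_2<\kappa$ such that

$$|a_j(s,y)|\ge cs^p\quad\text{for } \theta_1s^\alpha\le y\le\theta_2s^\alpha\text{ and small }s.$$

Let $\sigma$ be small, and let $y$ be Lipschitz with $y(0)=0$ and $y(\sigma)=\gamma(\sigma)$. Since $\alpha<1$, its graph crosses this wedge from bottom to top on some interval $[s_1,s_2]\subset(0,\sigma]$. We have $1-(p+1)/j\ge\alpha$, so (4) gives

$$(\theta_2-\theta_1)s_2^\alpha\le\int_{s_1}^{s_2}|y'|\,ds\le Cs_2^\alpha\Big(\int_{s_1}^{s_2}\Phi(s,y,y')\,ds\Big)^{1/j}.$$

By (2), the cost of $y$ is at least $c-\sigma$, with $c$ independent of $y$ and $\sigma$. The cost of $\gamma$ on $[0,\sigma]$ tends to zero with $\sigma$. Thus the infima differ for small $\sigma$. □

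For example, let $L=(t^4-x^6)^2v^q+\varepsilon v^2$, with $q\ge4$ even and $\varepsilon>0$. Then $\Sigma$ is the origin, all nonzero branches have order $2/3$, and the branches $\pm t^{2/3}$ have finite cost. The condition $2/3\le\alpha_*$ becomes $q\ge27$, the threshold found in [3].

**Corollary 4.4.** *There is an algorithm which, given a first order integrand with rational coefficients satisfying (H), decides whether it exhibits the Lavrentiev phenomenon.*

*Proof.* Consider the following statement. At some point of $\Sigma\cap([0,1]\times\mathbb R)$, on some side and for some $c>0$, the origin belongs to the closure of

$$\{(s,y,\Psi(s,y)):\ s>0,\ |y|\ge cs^{\alpha_*}\}.$$

Along a nonzero Puiseux arc tending to zero, $\Psi$ is comparable to $s\Phi(s,y,y')$. Such an arc therefore has finite cost exactly when $\Psi\to0$ along it. So the condition of Theorem 4.3 implies the statement.

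Conversely, if the statement holds, the curve selection lemma [5] gives a Puiseux arc of finite cost and order at most $\alpha_*$. The crossing argument applies to this arc unchanged.

The exponent $\alpha_*$ is rational and is determined by which $c_{ikj}$ vanish. The statement is thus a first order sentence about the ordered field of reals, and is decidable by the Tarski–Seidenberg theorem [5]. □

## 5. Applications to discrete approximation of $(P_1)$

For $m=1$ the functional in (1) is Euler's sum

$$J_\pi=\sum_{k=0}^{N-1}\delta_kL\Big(t_k,x_k,\frac{x_{k+1}-x_k}{\delta_k}\Big).$$

**Theorem 5.1.** *Let $m=1$ and assume (H). Along every sequence of grids that contain $T$ and whose mesh tends to zero,*

$$\min J_\pi\to\min(P_1).$$

*The piecewise linear interpolants of the discrete solutions are relatively compact in $C[0,1]$, and every limit is a solution of $(P_1)$.*

*Proof.* Let $x$ be one of the approximating functions of Theorem 4.2. We show that $J_\pi$, evaluated at the nodal values of $x$, tends to $J[x]$. Away from $T$ the function is piecewise $C^1$, so the sums converge there. It remains to bound the contribution of the cells near $T$.

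On one side of $\tau\in T$, the function $x$ is given by a Puiseux series in $s=|t-\tau|$. If its derivative is bounded, there is nothing to prove. Otherwise $|x'|$ is comparable to $s^{\alpha-1}$, with $0<\alpha<1$. Along $x$, each $|a_j|$ either vanishes identically, in which case we omit it, or is comparable to $s^{p_j}$ with $p_j\ge0$. By finiteness of the cost and (2),

$$\mu_j:=p_j+j(\alpha-1)>-1.$$

Since $\tau$ is a node, each nearby cell lies on one side of it, say $0\le s_1\le s\le s_2$. At both ends of the cell $|a_j|\le Cs_2^{p_j}$. The difference quotient has modulus at most

$$C\,\frac{s_2^\alpha-s_1^\alpha}{s_2-s_1}\le Cs_2^{\alpha-1}.$$

The cell therefore contributes at most

$$C\sum_j(s_2-s_1)s_2^{\mu_j}\le C\sum_j\int_{s_1}^{s_2}(1+s^{\mu_j})\,ds.$$

So the cells within distance $\sigma$ of $T$ contribute $o(1)$ as $\sigma\to0$, uniformly in $\pi$. This proves the convergence. Applying Theorem 4.2 to a solution of $(P_1)$, we get $\limsup\min J_\pi\le\min(P_1)$.

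Let $x_\pi$ interpolate a discrete solution. The integrals $\int\Theta(|x_\pi'|)\,dt$ are bounded and $M_0$ is compact. Hence every subsequence has a further subsequence that converges uniformly, with derivatives converging weakly in $L^1$, to a feasible function $x$. The step functions with values $(t_k,x_k)$ converge uniformly to $(t,x(t))$. Lower semicontinuity gives $J[x]\le\liminf\min J_\pi$ along this subsequence, and both assertions follow. □

Thus, when the two infima differ, Euler's method finds the smaller one. By Corollary 3.2, its limits satisfy the Euler–Lagrange equation away from at most $d^2$ times.

**Example 5.2.** *The prescribed nodes cannot be omitted.* Put $s=t-1/2$ and

$$L=v^2+(x^3-s^2)^2\big[\Lambda(x^5+s^4)^2+s^{10}\big]v^{70}.$$

Prescribe the end values of the function equal to $-|s|^{4/5}$ for $s\le0$ and to $s^{2/3}$ for $s\ge0$. Its cost $C_0$ is finite and independent of $\Lambda$. Use uniform grids with $\delta=1/N$. The preceding cell estimate gives $\limsup\min J_\pi\le C_0$ along even $N$.

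Let $N$ be odd, so that $|s_i|\ge\delta/2$ at every node, and suppose $J_\pi\le C_0+1$. Let $l$ be the first index with $x_l>\frac12|s_l|^{2/3}$. Let $k$ be the last index below $l$ with $x_k\le-\frac12|s_k|^{4/5}$.

At node $k$ the coefficient of $v^{70}$ is at least $c\delta^{14}$, so $\delta|v_k|\le C\delta^{11/14}$. For $k<i<l$ it is at least $c\Lambda s_i^{12}$. Put $\sigma=\max\{|s_k|,|s_l|\}$. Since $|s|\le3|s_i|$ on the $i$th cell, (4) gives

$$\sum_{k<i<l}\delta|v_i|\le C\Lambda^{-1/70}\sigma^{57/70}\le\tfrac14\big(|s_k|^{4/5}+|s_l|^{2/3}\big)$$

for large $\Lambda$. Hence $x_l\le C\delta^{11/14}+\frac14|s_l|^{2/3}$. For small $\delta$ this contradicts the choice of $l$. So $\min J_\pi>C_0+1$ for all large odd $N$, and the discrete minima do not converge.

## 6. Examples for higher order problems

It suffices to construct examples for $m=2$. For $m>2$, apply the same integrand to $x^{(m-2)}$ and take $M_k=\{0\}$, $Q_k=\mathbb R$ for $k<m-2$. This changes neither the continuous nor the discrete problem.

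**Theorem 6.1.** *For every $m\ge2$ there is a problem $(P_m)$ satisfying (H), with $L_{vv}\ge2$, that has the following property. For every finite set of times, the uniform grids augmented by this set satisfy $\min J_\pi\ge\min(P_m)+1$ once the step is small enough.*

*Proof.* Put $s=1-t$, write $y$ for $x'$, and let

$$L=v^2+\Lambda\big[(x^3-s^5)^2+(3sy+5x)^6\big]v^{34}.$$

Prescribe the endpoint data of $x=s^{5/3}$, whose cost is $100/27$. On the grids in question, the ratio $r_k=\delta_k/s_k$ equals $1$ for the last cell and is at most $1/2$ for all other cells. Thus $|1-5r_k/3|\ge1/6$.

A feasible discrete trajectory satisfies

$$x_{k+1}=x_k+\delta_ky_k,\qquad y_{k+1}=y_k+\delta_kv_k,\qquad x_N=y_N=0.$$

Let $l$ be the largest index with $|y_l|>s_l^{2/3}/10$. It exists because $y_0=-5/3$, and $l<N$. For $l\le k<N$, summing backwards gives $|x_{k+1}|\le s_k^{5/3}/10$. In terms of $X=x_ks_k^{-5/3}$ and $Y=y_ks_k^{-2/3}$, this says $|X+r_kY|\le1/10$.

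Consequently $(X,Y)$ stays a fixed distance from $(1,-5/3)$. That point is the only zero of $(X^3-1)^2+(3Y+5X)^6$, a function tending to infinity at infinity. The bracket in $L$ is therefore at least $cs_k^{10}$. Since $s\le s_k$ on the $k$th cell, (4) yields

$$\frac{s_l^{2/3}}{10}<\sum_{k=l}^{N-1}\delta_k|v_k|\le C(J_\pi/\Lambda)^{1/34}s_l^{23/34}.$$

As $23/34>2/3$, we obtain $J_\pi\ge c\Lambda$, with $c$ independent of the grid. Take $\Lambda$ large. □

**Theorem 6.2.** *For every $m\ge2$ there is a problem $(P_m)$ satisfying (H), with $L_{vv}\ge2$, in which every feasible function of cost at most $\min(P_m)+1$ has infinitely many singular times. In particular, semialgebraic functions are not dense in energy.*

*Proof.* For $0<t\le1$ put $s=\log t$, $x=t^{5/3}\varphi(s)$, $\psi=\varphi'$ and $x''=t^{-1/3}w$. Then

$$\varphi'=\psi,\qquad\psi'=-\tfrac73\psi-\tfrac{10}9\varphi+w.\tag{7}$$

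The variables $Y=\psi+\frac53\varphi=t^{-2/3}x'$ and $U=\psi+\frac23\varphi=t^{-5/3}(tx'-x)$ satisfy

$$Y'=-\tfrac23Y+w,\qquad U'=-\tfrac53U+w.\tag{8}$$

Write $P=(\varphi,\psi)$ and $\|P\|=\max\{|Y|,|U|\}$. We call the motion *free* when $w=0$.

*Step 1: the integrand.* Fix $R$ large and then $\varepsilon>0$ small. Put

$$E_+(P)=\big((\psi^3-1)^5-\varepsilon\varphi^3\big)^2-\varepsilon^3\varphi^6(\varphi^3+8)(8R^3-\varphi^3).$$

Its zero set $V_+$ consists of two continuous graphs over $-2\le\varphi\le2R$:

$$(\psi^3-1)^5=\varepsilon\varphi^3\omega_\pm,\qquad\omega_\pm=1\pm\sqrt{\varepsilon(\varphi^3+8)(8R^3-\varphi^3)}\in[\tfrac12,\tfrac32].$$

We take $\varepsilon$ so small that $|\psi-1|\le0.01$ whenever $|\varphi|\le2R+1$ and $|\psi^3-1|^5\le\frac32\varepsilon|\varphi|^3$.

Let $E(P)=E_+(P)E_+(-P)$, with zero set $V=V_+\cup(-V_+)$. Then $E\to\infty$ at infinity. Moreover $E$ is a polynomial of degree $20$ in $\varphi^3,\psi^3$, so $t^{100}E$ is a polynomial in $t,x,x'$. Define

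$$L=v^2+\Lambda\,(t^{100}E)^2v^{604}.$$

Since $604/3>201$, every feasible function satisfies

$$\int_{-\infty}^0E(P)^2w^{604}\,ds\le J[x]/\Lambda.\tag{9}$$

*Step 2: a comparison function.* Start at the point with $\varphi=R$ on one graph of $V_+$ and move freely. By (8), $U=O(R^{-3/2})$ while $1\le Y\le2$. During this part of the motion $0<\varphi<2$, and $\psi$ passes from about $-4/3$ to about $-2/3$. So the motion meets the reflected graph in $-V_+$.

Follow that graph, with $\varphi'=\psi$, until $\varphi=-R$. This is the negative of the starting point, and repetition by symmetry gives a periodic motion. Along it $Ew=0$ almost everywhere. Also $w\in L^2_{\rm loc}$, since $|w|\le C(1+|\varphi|^{-2/5})$ on the parts of the graphs used.

The corresponding function has $x(0)=x'(0)=0$ and a finite cost $C_0$ independent of $\Lambda$. Prescribe its endpoint data. From now on let $x$ be any feasible function with $J[x]\le C_0+1$.

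*Step 3: compactness.* Choose $K$ so that $|E|\ge1$ when $\|P\|\ge K$. On a maximal interval where $|Y|>K$, variation of constants in (8), together with (9), bounds $|Y|$ by a fixed constant. If the interval extends to $-\infty$, we use $e^{2s/3}Y=x'\to0$. The same argument bounds $U$.

Choose $r>0$ so that $\{\|P\|\le2r\}$ contains neither $P(0)$ nor a point of $V$. If $\|P\|\le r$ at some time, then (8) and (9) give $\|P\|\le r+C\Lambda^{-1/604}$ until the motion leaves this set. For large $\Lambda$ it could never leave, which is impossible. Fix such a $\Lambda$. Then $\|P\|>r$ at all times.

The function $\varphi$ is Lipschitz, and we claim that $\psi$ is uniformly continuous. Otherwise, on intervals of length tending to zero, $\psi$ would sweep a fixed segment while $\varphi$ tended to a constant. Every vertical line meets $V$ in finitely many points, so $|E|\ge c$ along a fixed subsegment. Equation (7) and Hölder's inequality would then contradict (9).

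Hence a subsequence of $P(\cdot-n)$ converges locally uniformly to a bounded, uniformly continuous curve $\bar P=(\bar\varphi,\bar\psi)$ on $\mathbb R$. It satisfies $\|\bar P\|\ge r$ and $\bar\varphi'=\bar\psi$. Since the tails of the integral in (9) tend to zero, $\bar P$ moves freely outside $V$.

*Step 4: the limit meets $V_+$ on both sides of $\varphi=0$.* Suppose $\bar\psi$ had no zero on some right half-line. Then $\bar\varphi$ would converge, and uniform continuity would give $\bar\psi\to0$. The motion would eventually be free and would tend to the origin, which is impossible.

At a zero of $\bar\psi$ the motion is free, and $\bar\psi'=-\frac{10}9\bar\varphi\ne0$. There are therefore consecutive zeros $s_1<s_2$ with $\bar\psi>0$ between them and $\bar\varphi(s_1)<0<\bar\varphi(s_2)$. Let $s_0$ be the zero of $\bar\varphi$ in this interval.

Along $\bar P$, the variable $U$ is negative at $s_1$ and positive at $s_0$. Free motion preserves its sign. So $\bar P(s_-)\in V_+$ for some $s_-\in(s_1,s_0)$. On $[s_-,s_2]$ we have $\bar\psi\le1.01$, because for $\varphi\ge-2$ and $\psi>1.01$ the motion is free and $\psi$ decreases.

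Suppose that $\bar P$ does not meet $V_+$ on $(s_0,s_2)$. It then follows the free solution

$$\varphi(s_0+\sigma)=\bar\psi(s_0)\big(e^{-2\sigma/3}-e^{-5\sigma/3}\big).$$

Along this solution $\psi$ changes sign once and stays above $-\frac23\cdot1.01$. So the motion never meets $V$ again and tends to the origin, a contradiction. Thus $\bar P(s_+)\in V_+$ for some $s_+\in(s_0,s_2)$.

*Step 5: these passages are singular.* Let $I_n=[s_--n,s_+-n]$, with $n$ large in the subsequence. On $I_n$ we have $\psi\ge c$, and $\varphi$ increases through zero within $[-2.05,2R+1]$. Put $H=\psi^3-1$ and $\omega=H^5/(\varepsilon\varphi^3)$. At both ends of $I_n$ we have $\omega>1/4$.

Suppose that $w$ is essentially bounded on $I_n$. Then $H$ is a Lipschitz function of $\varphi$. If $H(0)\le0$, then $\omega<1/8$ for small positive $\varphi$. If $H(0)\ge0$, the same holds for small negative $\varphi$.

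So on one side of zero there is a $\varphi$-interval on which $1/8\le\omega\le1/4$, with $\omega=1/8$ at the end nearer zero and $\omega=1/4$ at the farther end $|\varphi|=h$. Across this interval $H$ increases by at least $ch^{3/5}$. On it $|\psi-1|\le0.01$ and $E^2\ge c\varphi^{12}$. By (7), also

$$w\ge\psi'=\frac1{3\psi}\frac{dH}{d\varphi}.$$

Inequality (4), in the variable $\varphi$, now gives

$$ch^{3/5}\le Ch^{1-13/604}\Big(\int_{I_n}E^2w^{604}\,ds\Big)^{1/604}.$$

Since $h\le2R+1$, the integral is bounded below by a positive constant independent of $n$. By (9), this is impossible for large $n$.

Hence the time interval corresponding to $I_n$ contains a singular time for every large $n$ in the subsequence. These intervals approach $t=0$, so there are infinitely many singular times. A semialgebraic function is analytic outside a finite set, which gives the last assertion. □
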